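# On the exact likelihood gap of self-normalized log-linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-normalized log-linear model is trained so that its log-normalizer has standard deviation at most $\delta$ across inputs, which allows its scores to be used without normalization. Andreas, Rabinovich, Klein and Jordan bounded the likelihood lost to this nonconvex constraint by $(1-\delta/(R\|\hat\eta\|))G$. Here $R$ bounds the features, $\hat\eta$ is the maximum likelihood estimate, and $G$ is its gain over the uniform model.

We determine the loss itself, dataset by dataset, through a convex maximum-entropy problem in which inputs may be reweighted at a price. For every log-linear model with parameter norm at most $B$, the formula is exact when $\delta^2\ge 2RBG$, and the constant 2 is sharp. For $K$-class softmax models it is correct up to $2/e$ in the variance and a term that vanishes with $K$, with no assumption on norms or inputs. For random inputs it is asymptotically exact even at $\delta=0$, provided parameters outnumber inputs by logarithmic factors. We also give a closed-form bound that implies the earlier one at every tolerance.

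## 1 Introduction

A conditional log-linear model assigns to an output $y$ the density

$$p_\eta(y|x)=e^{\eta^\top T(x,y)-A(x,\eta)},\qquad A(x,\eta)=\log\int_{\mathcal Y}e^{\eta^\top T(x,y)}\,d\mu(y).$$

With many outputs, computing $A$ dominates the cost of evaluating the model. Self-normalized training [5, 14] avoids this cost by making $A(x,\eta)$ almost independent of $x$. The resulting loss in average log-likelihood is the *likelihood gap* $\Delta(\delta)$, where $\delta$ is the permitted standard deviation of $A$.

The main theorem of Andreas, Rabinovich, Klein and Jordan [1] states that, for an output space of finite measure and features of norm at most $R$,

$$\Delta(\delta)\le\Big(1-\frac{\delta}{R\|\hat\eta\|}\Big)_+G. \tag{1}$$

They state it in the large-sample limit, where $G$ becomes $\mathbb E\,\mathrm{KL}(p_\eta(\cdot|X)\,\|\,\mathrm{Unif})$. The bound cannot recognize a model with large weights and a nearly constant normalizer. At $\delta=0$ it allows everything the model has learned to be lost. Its authors ask whether the dependence on the norm is necessary, and whether the gap has a lower bound in terms of the target distribution.

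Our aim is to compute the gap of each individual dataset. We define a convex program with value $\Gamma(\delta)\le\Delta(\delta)$ (Section 3) and prove the following (Section 4):

- For every log-linear model, $\Delta(\delta)=\Gamma(\delta)$ when $\delta^2\ge2RBG$.
- For every log-linear model and every $\delta$, the denominator in (1) can be reduced to $\max\{\sigma,\sqrt{G(2R\|\hat\eta\|-G)}\}$, where $\sigma$ is the standard deviation of $A$ at $\hat\eta$.
- For every softmax model with many classes, the value $\Gamma(\delta)$ is nearly attained at variance $\delta^2+2/e$.
- If the inputs are also in a suitable convex position, no extra variance is needed, even at $\delta=0$.

The identity $\Delta=\Gamma$ does not hold for all models and tolerances. Section 5 gives examples that mark the limits of each result, and we close with open questions.

## 2 Problem background

The language models of Devlin et al. [5] are trained by minimizing

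$$\frac1n\sum_i\Big[-\log p_\eta(y_i|x_i)+\lambda\big(A(x_i,\eta)+\eta_0\big)^2\Big]. \tag{2}$$

We have written the weight $\eta_0$ of the constant feature separately. It shifts the log-normalizer without changing $p_\eta$, so optimizing it turns the penalty into a variance. As in [1], we hold the features fixed and study the constrained form of (2). The feasible set is generally nonconvex.

### Related work

Andreas and Klein [2] study when normalization on some inputs carries over to others. Goldberger and Melamud [9] bound the log-normalizer of a model whose scores are close to the true log-probabilities. Ma and Collins [10] show that binary noise-contrastive estimation relies on exact self-normalization, and note that this imposes one equation per input. We know of no published improvement of (1).

Our convex program draws on several sources. Its duality extends that between maximum likelihood and maximum entropy [3]. For a softmax at $\delta=0$, it is the minimum-information problem of Globerson and Tishby [8], who also observe that its solution is normalized wherever the optimal input weight is positive. Mazuelas, Shen and Pérez [12] treat more general entropy problems with a free input marginal.

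Making a variance criterion monotone by truncation is the idea behind monotone mean–variance preferences [11]. Duchi and Namkoong [6] show that a $\chi^2$-robust risk equals a variance-regularized risk when the variance is large enough, and Theorem 1 uses the same positivity mechanism. Our contribution is to show when such a program computes the likelihood gap, and how to turn its solutions into self-normalized models when positivity fails.

## 3 Self-normalizing envelopes

**Definition 1 (Log-linear models).** Let $\mathcal Y$ carry a finite base measure $\mu$, scaled to have mass one. Let $T(x,y)\in\mathbb R^D$ be measurable in $y$, with Euclidean norm at most $R$. Parameters range over $\Theta=\{\eta:\|\eta\|\le B\}$. We allow $B=\infty$ when $\mathcal Y$ is finite and $\mu$ is uniform. The intercept $\eta_0$ is free.

Fix any sample $(x_i,y_i)_{i\le n}$. The symbols $\mathbb E$, $\mathrm{Var}$ and $\mathrm{sd}$ refer to a uniformly random index $i$. Write

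$$A_\eta=(A(x_i,\eta))_{i\le n},\qquad \bar T=\mathbb E\,T(x_i,y_i),\qquad L(\eta)=\mathbb EA_\eta-\eta^\top\bar T.$$

Thus $L$ is the average negative log-likelihood, and $L(0)=0$.

**Definition 2 (Gain and gap).** The *gain* is $G=-\inf_\Theta L$. The *likelihood gap* is

$$\Delta(\delta)=G+\inf\{L(\eta):\eta\in\Theta,\ \mathrm{sd}(A_\eta)\le\delta\}.$$

This is the convention used in the proof of (1), where the log-normalizer is recentered and its mean square is compared with $\delta^2$.

Statements involving $\hat\eta$ assume that a minimizer of $L$ exists, and hold for any minimizer. We put $\sigma=\mathrm{sd}(A_{\hat\eta})$. The gap vanishes for $\delta\ge\sigma$, so we ignore the case $\sigma=0$.

If $\hat\eta$ is interior to $\Theta$, then $G=\mathbb E\,\mathrm{KL}(p_{\hat\eta}(\cdot|x_i)\|\mu)$. If $B<\infty$ and the data are drawn independently from a model in $\Theta$, the uniform law of large numbers shows that $G$ converges to the expected divergence used in [1]. Our results need neither a limit nor a well-specified model.

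**Definition 3 (Envelopes).** An *envelope* for $\eta\in\Theta$ is a vector $a\in\mathbb R^n$ with $a\ge A_\eta$. Its *cost* is

$$C(\eta,a)=G+\mathbb Ea-\eta^\top\bar T=\big(G+L(\eta)\big)+\mathbb E(a-A_\eta). \tag{3}$$

Let $\Gamma(\delta)$ be the infimum of the cost over all such pairs with $\mathrm{sd}(a)\le\delta$.

Both terms on the right of (3) are nonnegative. The program defining $\Gamma$ is convex, and the choice $a=A_\eta$ shows that

$$\Gamma(\delta)\le\Delta(\delta)\quad\text{for every model, sample and }\delta.$$

**Definition 4 (Reweightings).** A *reweighting* consists of weights $w_i\ge0$ with $\mathbb Ew=1$ and distributions $q_i$ on $\mathcal Y$. Its mean feature vector is $T_{w,q}=\mathbb E[w_i\int T(x_i,y)\,dq_i(y)]$.

**Proposition 1.** *With the convention $\infty\cdot0=0$,*

$$\Gamma(\delta)=\max_{w,q}\Big\{G-\mathbb E\big[w_i\,\mathrm{KL}(q_i\|\mu)\big]-\delta\,\mathrm{sd}(w)-B\|\bar T-T_{w,q}\|\Big\}. \tag{4}$$

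When $B=\infty$, this is the largest increase in conditional entropy, over that of the fitted model, that can be obtained while preserving the feature means. Moving the input distribution is charged at $\delta\,\mathrm{sd}(w)=\delta\sqrt{\chi^2}$.

Explicit bounds follow in both directions.

**Proposition 2.** *(a) We have*

$$\Gamma(\delta)\le\Big(1-\frac\delta\sigma\Big)_+\min\Big\{G,\ \max_iA(x_i,\hat\eta)-\mathbb EA_{\hat\eta}\Big\}.$$

*(b) Suppose $\hat\eta$ is interior to $\Theta$. Regress $\mathrm{KL}(p_{\hat\eta}(\cdot|x_i)\|\mu)$ by least squares on a constant and the predicted mean of $T$ at $x_i$. If the residual $r$ is nonzero, then*

$$\Delta(\delta)\ge\Gamma(\delta)\ge\frac{\mathrm{sd}(r)\,(\mathrm{sd}(r)-\delta)}{\max_ir_i}.$$

(Appendix A contains the proofs.)

Part (b) makes precise the suggestion in [1] that mixtures of high- and low-entropy predictions are hard to normalize. Variation in entropy forces a gap when the predicted features do not explain it linearly.

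## 4 Envelopes and model accuracy

We now ask when the lower bound $\Gamma$ is attained by an actual self-normalized model.

**Theorem 1.** *For every log-linear model with $B<\infty$ and every sample,*

$$\Delta(\delta)=\Gamma(\delta)\qquad\text{whenever }\delta^2\ge2RBG.$$

*In this range, every solution of the envelope program is a constrained maximum likelihood estimate.*

(Appendices B and C contain the proofs for this section.)

An optimal envelope touches the log-normalizer at every input of positive weight. If it fails to touch somewhere, the log-normalizer must vary by more than $\delta^2/G$, which the hypothesis rules out.

Outside the stated range, $\delta/(RB)<\sqrt{2G/(RB)}$. So when $\|\hat\eta\|$ is comparable to $B$ and $RB\gg G$, the identity covers every tolerance at which (1) improves on the trivial bound $G$ by a constant fraction.

Exactness can also be checked after training, without any bound on norms.

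**Proposition 3.** *Let $\lambda>0$, and let $(\eta,\eta_0)$ be a stationary point of (2) with $\eta$ interior to $\Theta$. Suppose $A(x_i,\eta)+\eta_0\ge-1/(2\lambda)$ for all $i$. Then $G+L(\eta)=\Delta(\delta)=\Gamma(\delta)$ at $\delta=\mathrm{sd}(A_\eta)$.*

At $\lambda=0.1$, this requires only that no training log-normalizer fall below $-5$. For scale, the held-out standard deviations reported in [9] at this penalty lie between $0.21$ and $0.43$.

The next result holds at all tolerances.

**Theorem 2.** *Let $M=R\|\hat\eta\|$ and $S=\max\{\sigma,\sqrt{G(2M-G)}\}$. For every log-linear model, sample and $\delta\ge0$,*

$$\Delta(\delta)\le\Big(1-\frac\delta S\Big)_+G.$$

Since $\sigma\le M$ and $G(2M-G)\le M^2$, we have $S\le M$. Hence Theorem 2 implies (1), and the ratio $S/M$ can be arbitrarily small (Example 1). The proof shrinks $\hat\eta$ toward zero, as in [1]. The improvement comes from the slack in Jensen's inequality, which can increase the variance but also increases the likelihood.

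For the models used in language modeling, the norm can be removed entirely.

**Definition 5 (Softmax models).** A *softmax model* has inputs in $\mathbb R^d$, $K\ge2$ classes, uniform $\mu$, and $\eta^\top T(x,y)=u_y^\top x+b_y$, with unrestricted slopes and biases ($B=\infty$).

Define $\kappa(\gamma)=2\gamma\log(1/\gamma)$ for $0\le\gamma\le1/e$, and $\kappa(\gamma)=2/e$ for larger $\gamma$.

**Theorem 3.** *Consider any softmax model and any sample in which some class has frequency at most $\pi\in(0,1]$. The choice $\pi=1/K$ is always valid. For $\delta\ge0$, put*

$$\gamma=\Gamma(\delta)+2\delta\sqrt\pi+\pi\log(e/\pi).$$

*Then $\Delta\big(\sqrt{\delta^2+\kappa(\gamma)}\big)\le\gamma$. In particular, for $\delta^2\ge2/e$,*

$$\Gamma(\delta)\le\Delta(\delta)\le\Gamma\big(\sqrt{\delta^2-2/e}\big)+\frac{2\delta}{\sqrt K}+\frac{\log(eK)}K .$$

By Proposition 2, the main term on the right is at most $(1-\sqrt{\delta^2-2/e}/\sigma)_+G$. Thus the observed spread $\sigma$ takes the place of $R\|\hat\eta\|$ in (1). The proof gives one rare class a constant score, which puts a smooth floor under the normalizer. The extra variance $\kappa(\gamma)$ is the price of that smoothness, and it tends to zero with $\gamma$.

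To remove it altogether we use several rare classes, each responsible for one face of the convex hull of the inputs.

**Definition 6 (Face covers).** Let $\mathcal Z$ be the set of distinct sample inputs, let $N=|\mathcal Z|$, and let $\Lambda\ge1$. An *$(m,\Lambda)$-cover* is a partition of $\mathcal Z$ into sets $F_1,\dots,F_m$ such that each function $F_j\to[0,1]$ extends to an affine function with values in $[-\Lambda,-1]$ on $\mathcal Z\setminus F_j$.

**Theorem 4.** *Suppose the inputs of a softmax model have an $(m,\Lambda)$-cover, and $\omega=(\Lambda+1)m/K\le1$. Then for all labels and all $\delta\ge0$,*

$$0\le\Delta(\delta)-\Gamma(\delta)\le2\delta\sqrt\omega+\omega\log(2eK).$$

**Proposition 4.** *(a) Any $N$ points of $\{0,1\}^d$ have an $(N,2d)$-cover.*

*(b) Let $N\ge d\ge2$ points be drawn independently from the standard Gaussian on $\mathbb R^d$, or uniformly from $\{0,1\}^d$ or $[-1,1]^d$. There is an absolute constant $c>0$ such that, if $s=\lfloor cd/\log N\rfloor\ge1$, they have an $(\lceil N/s\rceil,3)$-cover with probability at least $1-2e^{-cd}$.*

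For such random inputs, $\omega=O(N\log N/(Kd))$. The formula is therefore asymptotically exact, uniformly over labels and bounded $\delta$, once

$$N\log N\log K=o(Kd).$$

In this regime, *exact* self-normalization costs at most $\max_iA(x_i,\hat\eta)-\mathbb EA_{\hat\eta}+o(1)$, however large $G$ and $\|\hat\eta\|$ are. The bound (1) gives only $G$.

## 5 Examples

Each example shows that a feature of the corresponding theorem is necessary. All frequencies are taken to be rational.

**Example 1 (The constant 2 in Theorem 1 is sharp).** Let $R=B=1$, let $\mu$ be uniform on $\{\pm1\}$, and let every label be $+1$. One input has frequency $1-p$ and $T=(1-\epsilon)+\epsilon y$. The other has frequency $p$ and $T=-(1-\epsilon)+\epsilon y$. Then $L(\eta)=\log\cosh(\epsilon\eta)-\epsilon\eta$, so $\hat\eta=1$ and $G\le\epsilon$. Also

$$\mathrm{sd}(A_\eta)=\sigma|\eta|,\qquad\sigma=2(1-\epsilon)\sqrt{p(1-p)}.$$

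Take $\delta=\alpha\sigma$ with $0<\alpha<1$. Since $-L'\ge\epsilon(1-\epsilon)$,

$$\Delta(\delta)=L(\alpha)-L(1)\ge\epsilon(1-\alpha)(1-\epsilon).$$

Keeping $\eta=1$ and raising the envelope on the second input gives $\Gamma(\delta)\le2p(1-\alpha)(1-\epsilon)$. Thus $\Gamma<\Delta$ whenever $2p<\epsilon$. But

$$\frac{\delta^2}{RBG}\ge\frac{4\alpha^2p(1-p)(1-\epsilon)^2}{\epsilon},$$

and the right side tends to 2 as $\alpha\uparrow1$, $2p/\epsilon\uparrow1$ and $\epsilon\downarrow0$.

**Example 2 ($S$ cannot be replaced by $\sigma$ in Theorem 2).** Keep the same outputs and $B=1$. Take three equally frequent inputs, with $T=y$, $T=c+\epsilon$ and $T=c-\epsilon$. Let the labels of the first input have mean $1/2$. Then $\hat\eta=\operatorname{artanh}(1/2)$, and $G>0$ does not depend on $\epsilon$. Set $c=(\log\cosh\hat\eta)/\hat\eta$. We have

$$\mathrm{Var}(A_\eta)=\tfrac23\epsilon^2\eta^2+\tfrac29(\log\cosh\eta-c\eta)^2.$$

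At $\delta=\sigma/2$, the first term forces $|\eta|\le\hat\eta/2$. The second term vanishes only at $0$ and $\hat\eta$, so it forces $\eta\to0$ as $\epsilon\to0$. Hence $\Delta(\sigma/2)\to G$.

**Example 3 ($\kappa$ has the right order in Theorem 3).** Let the inputs $-1,0,1$ have frequencies $\frac{1-p}2,p,\frac{1-p}2$. Split an even number of classes into two halves. Labels are uniform on one half at $1$, on the other half at $-1$, and on all classes at $0$. Then $G=(1-p)\log2$.

Give the two halves slopes $\pm\beta$, where $\beta=\frac12\log(1/p)$. The constant envelope $\log\cosh\beta$ shows that $\Gamma(0)\le p+p\beta-p\log2$. For $\delta=0$ and $K$ large enough, the number $\gamma$ in Theorem 3 is therefore at most $\gamma_p=p+p\beta$.

Now take any $\eta$ with $G+L(\eta)\le\gamma_p$. Let $P(y|x)$ be its class probabilities, and let $e_\pm$ be the mass it puts on the wrong half at $\pm1$. Then $\frac{1-p}2(e_++e_-)\le\gamma_p$. Put $H=\frac12(A(1,\eta)+A(-1,\eta))-A(0,\eta)$. Because scores are affine,

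$$e^{-H}=\sum_y\sqrt{P(y|1)P(y|{-1})}\le\sqrt{e_+}+\sqrt{e_-}\le2\sqrt{\gamma_p/(1-p)}.$$

As $p\to0$, it follows that

$$\mathrm{Var}(A_\eta)\ge p(1-p)H^2\ge(\tfrac14-o(1))\,p\log^2(1/p)=(\tfrac14-o(1))\,\kappa(\gamma_p).$$

So $\kappa$ is optimal within a factor $4+o(1)$, however large $K$ is.

**Example 4 (The parameter count in Theorem 4 is sharp up to logarithms).** Draw $N>K(d+1)$ inputs $z_i$ uniformly from $[-1,1]^d$. We claim that almost surely every exactly self-normalized softmax has all slopes zero.

Shift the biases so that $Z_\eta=e^{A(\cdot,\eta)}$ equals 1 at every input. The tuples $(\eta,z_1,\dots,z_N)$ with $Z_\eta(z_i)=1$ and $\nabla_xZ_\eta(z_i)\ne0$ for all $i$ form a smooth manifold of dimension $K(d+1)+Nd-N<Nd$. Its projection to the inputs has measure zero. Hence, almost surely, every normalizing $\eta$ has $\nabla_xZ_\eta(z_i)=0$ for some $i$.

By convexity, all inputs then minimize $Z_\eta$. So $Z_\eta$ is constant on their convex hull, which almost surely has nonempty interior. Its Hessian is a positive combination of the matrices $u_yu_y^\top$, so every $u_y$ is zero.

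Now let $K$ be even, and pair each input once with each class in one half, chosen by the sign of its first coordinate. A model that ignores its input gains $o(1)$ in probability as $N\to\infty$, so $\Delta(0)=G-o(1)$. Slopes $\pm\frac12$ on the first coordinate give $A\le\frac18$ and $\eta^\top\bar T\to\frac14$. Therefore $\Gamma(0)\le G-\frac18+o(1)$, and the formula fails by a constant.

## 6 Conclusions

We have identified the likelihood gap with the conditional entropy that can be gained by reweighting inputs. The identification is exact for all log-linear models above a sharp threshold on the tolerance, and nearly exact for softmax models with many classes. Three questions remain:

1. **What is the gap below the threshold?** For general features we have the lower bound $\Gamma$ and the upper bound of Theorem 2, but no formula.
2. **When does exact normalization generalize?** Like the gap in [1], Theorem 4 concerns the inputs in the sample. It says nothing about inputs that have not been seen.
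3. **What is the best function $\kappa$?** Example 3 leaves a factor of four.

## A Envelopes and reweightings

**Proof of Proposition 1 (the entropy formula).** Take a feasible pair $(\eta,a)$ and a reweighting $(w,q)$. Cauchy–Schwarz and the Gibbs variational inequality give

$$\mathbb Ea\ge\mathbb E[wa]-\delta\,\mathrm{sd}(w)\ge\mathbb E[wA_\eta]-\delta\,\mathrm{sd}(w)\ge\eta^\top T_{w,q}-\mathbb E[w_i\mathrm{KL}(q_i\|\mu)]-\delta\,\mathrm{sd}(w).$$

Hence $C(\eta,a)$ is at least the objective in (4).

For the converse, regard the envelope program as having constraints $A_\eta\le a$ on the convex set $\mathcal C=\Theta\times\{a:\mathrm{sd}(a)\le\delta\}$. Its value is finite. The point $\eta=0$, $a\equiv1$ lies in the relative interior of $\mathcal C$ and satisfies the constraints strictly. By Slater's theorem [13, Theorem 28.2], there is $w\ge0$ with

$$\Gamma(\delta)=\inf_{\mathcal C}\big\{G+\mathbb E[(1-w)a]+\Phi(\eta)\big\},\qquad\Phi(\eta)=\mathbb E[wA_\eta]-\eta^\top\bar T. \tag{5}$$

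Constants can be added to $a$ freely, so finiteness forces $\mathbb Ew=1$. Minimizing over $a$ yields

$$\Gamma(\delta)=G-\delta\,\mathrm{sd}(w)+\inf_\Theta\Phi. \tag{6}$$

For a finite radius $b\le B$, let $\eta^b$ minimize $\Phi$ over $\|\eta\|\le b$, and set $q_i^b=p_{\eta^b}(\cdot|x_i)$. Then $\nabla\Phi(\eta^b)=T_{w,q^b}-\bar T$. First-order optimality gives $(\eta^b)^\top(\bar T-T_{w,q^b})=b\|\bar T-T_{w,q^b}\|$. Therefore

$$\mathbb E[w_i\mathrm{KL}(q^b_i\|\mu)]+b\|\bar T-T_{w,q^b}\|=-\Phi(\eta^b)\le-\inf_\Theta\Phi .$$

If $B<\infty$, take $b=B$ and apply (6). If $B=\infty$, then $\mathcal Y$ is finite and $q^b$ has a limit point $q$ as $b\to\infty$. This point satisfies $T_{w,q}=\bar T$ and $\mathbb E[w_i\mathrm{KL}(q_i\|\mu)]\le-\inf\Phi$, and (6) again applies. ∎

**Proof of Proposition 2 (explicit bounds).** (a) The envelope program is jointly convex in $(\eta,a,\delta)$, so $\Gamma$ is convex. It vanishes for $\delta\ge\sigma$, so $\Gamma(\delta)\le(1-\delta/\sigma)_+\Gamma(0)$. To bound $\Gamma(0)$, use $\eta=0$ with $a\equiv0$, or $\eta=\hat\eta$ with $a\equiv\max_iA(x_i,\hat\eta)$.

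(b) Take $q_i=p_{\hat\eta}(\cdot|x_i)$ and $w=1-r/\max_ir_i\ge0$. The residual is orthogonal to the regressors, and $\nabla L(\hat\eta)=0$. Hence

$$\mathbb Ew=1,\qquad T_{w,q}=\bar T,\qquad\mathbb E[w_i\mathrm{KL}(q_i\|\mu)]=G-\frac{\mathbb Er^2}{\max_ir_i}.$$

Substituting in (4) gives the claim. ∎

## B General log-linear models

### B.1 Exact formula

**Proof of Theorem 1 (optimal envelopes are log-normalizers).** The envelope program has a solution, since $\Theta$ is compact and bounded cost bounds $a$. Let $(\eta,a)$ be any solution. It suffices to show that $a=A_\eta$.

If $G=0$, then $\Gamma(\delta)=0$ and this follows from (3). Otherwise $R,B,G>0$, so $\delta>0$. Take $w$ as in (5). Then $(\eta,a)$ attains the infimum in (5), and $w_i(a_i-A(x_i,\eta))=0$ for each $i$.

Suppose $a_i>A(x_i,\eta)$ for some $i$. Then $w_i=0$, so $\mathrm{sd}(w)>0$. Since $a$ minimizes $\mathbb E[(1-w)a]$ subject to $\mathrm{sd}(a)\le\delta$, the equality case of Cauchy–Schwarz gives

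$$a=\mathbb Ea+\delta\,\frac{w-1}{\mathrm{sd}(w)}.$$

From (6), $\Gamma\ge0$ and $\Phi(0)=0$, we obtain $\delta\,\mathrm{sd}(w)\le G$. Choose $j$ with $w_j\ge1$. Then $a_j=A(x_j,\eta)$, and

$$A(x_j,\eta)-A(x_i,\eta)>a_j-a_i\ge\frac{\delta}{\mathrm{sd}(w)}\ge\frac{\delta^2}G\ge2RB.$$

This contradicts $|A(x,\eta)|\le RB$. ∎

**Proof of Proposition 3 (a certificate of exactness).** Stationarity in $\eta_0$ gives $\eta_0=-\mathbb EA_\eta$. Put $w=1+2\lambda(A_\eta+\eta_0)$ and $q_i=p_\eta(\cdot|x_i)$. By hypothesis this is a reweighting, and stationarity in $\eta$ says that $T_{w,q}=\bar T$. Thus

$$\mathbb E[w_i\mathrm{KL}(q_i\|\mu)]=\eta^\top\bar T-\mathbb E[wA_\eta]=-L(\eta)-2\lambda\delta^2,\qquad\delta\,\mathrm{sd}(w)=2\lambda\delta^2.$$

By (4), $\Gamma(\delta)\ge G+L(\eta)\ge\Delta(\delta)\ge\Gamma(\delta)$. ∎

### B.2 Bound at all tolerances

**Proof of Theorem 2 (variance is controlled by the gain retained).** We may assume $G>0$ and $\delta<S$. Put $\nu=\mathbb EA_{\hat\eta}$ and $W=M+\nu\ge0$. Since $G=\hat\eta^\top\bar T-\nu\le M-\nu$, we have $W\le2M-G$. Hence $WG\le S^2$.

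For $\alpha\in[0,1]$, convexity and $A_0=0$ show that $J=\alpha A_{\hat\eta}-A_{\alpha\hat\eta}\ge0$. The gain retained by $\alpha\hat\eta$ is

$$g(\alpha)=-L(\alpha\hat\eta)=\alpha G+\mathbb EJ.$$

Let $U=\alpha(A_{\hat\eta}-\nu)$ and $U'=A_{\alpha\hat\eta}-\alpha\nu=U-J$. Both are at least $-\alpha W$. Therefore

$$\begin{aligned}\mathrm{Var}(A_{\alpha\hat\eta})&\le\mathbb E[U'^2]=\mathbb E[U^2]-\mathbb E[J(U+U')]\\&\le\alpha^2\sigma^2+2\alpha W\,\mathbb EJ\\&\le S^2\Big(\alpha^2+\frac{2\alpha\,\mathbb EJ}G\Big)\le\frac{S^2g(\alpha)^2}{G^2}.\end{aligned}$$

The function $g$ is continuous, with $g(0)=0$ and $g(1)=G$. Choose $\alpha$ with $g(\alpha)=\delta G/S$. Then $\alpha\hat\eta$ is feasible and loses exactly $(1-\delta/S)G$. ∎

## C Softmax models

Write $s_y(x)=u_y^\top x+b_y-\log K$, so that $A(x,\eta)=\log\sum_ye^{s_y(x)}$. Each score $s_y$ may be any affine function. Positive and negative parts are denoted $z_+$ and $z_-$.

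### C.1 Three operations on envelopes

The first operation is the truncation used in monotone mean–variance theory [11].

**Lemma 1 (Truncation).** *Let $A\le a$ in $\mathbb R^n$. There is $c\le\mathbb Ea$ such that $a'=\max(A,c)$ satisfies $\mathbb Ea'=\mathbb Ea$ and $\mathrm{Var}(a')\le\mathrm{Var}(a)$.*

*Proof.* By continuity, some $c$ makes the means equal, and necessarily $c\le\mathbb Ea$. Then

$$\mathbb E[a^2-a'^2]\ge2\,\mathbb E[a'(a-a')]=2\,\mathbb E[(a'-c)(a-a')]\ge0,$$

because $a'_i>c$ implies $a'_i=A_i\le a_i$. ∎

**Lemma 2 (Smoothing).** *Let $A\le a$ and $\mathbb E(a-A)\le\gamma$. There is $\tau\ge0$ such that $A'=\log(e^A+\tau)$ satisfies*

$$\mathbb EA'=\mathbb Ea,\qquad\mathrm{Var}(A')\le\mathrm{Var}(a)+\kappa(\gamma).$$

*Proof.* If $a=A$, take $\tau=0$. Otherwise, by Lemma 1 and a common shift of $A$ and $a$, we may assume $a=A_+$. The mean of $\log(e^A+\tau)$ is below $\mathbb Ea$ at $\tau=0$ and above it at $\tau=1$. Choose $\tau\in(0,1)$ giving equality.

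Let $h=A'_+-a\ge0$. Equality of means and $A'\ge A$ give

$$t:=\mathbb Eh=\mathbb EA'_-\le\mathbb EA_-\le\gamma.$$

If $t=0$, then $A'=a$ and we are done. Otherwise write

$$\mathrm{Var}(A')-\mathrm{Var}(a)=\mathbb E[(A'_-)^2]+\mathbb E[h(2a+h)].$$

Since $A'\ge\log\tau$, the first term is at most $t\log(1/\tau)$.

For the second term, note that $e^{a+h}=\max(1,e^A+\tau)\le e^a+\tau$. Combining this with $e^h-1\ge he^{h/2}$ gives $2a+h\le2\log(\tau/h)$ wherever $h>0$. By concavity of $h\mapsto h\log(\tau/h)$, the second term is at most $2t\log(\tau/t)$.

The sum is at most $2t\log(1/t)+t\log\tau\le\kappa(\gamma)$. ∎

**Lemma 3 (Adding a floor).** *Let $\mathbb Ea=0$, $\mathrm{sd}(a)\le\delta$ and $0<\omega\le1$. Put $\ell=\log(1/\omega)+\delta/(2\sqrt\omega)$ and $\tilde a=\log(e^a+e^{-\ell})$. Then $\mathrm{sd}(\tilde a)\le\delta$ and*

$$\mathbb E\tilde a+\omega\ell\le\log(1+\omega)+\omega\log(1/\omega)+\delta\sqrt\omega.$$

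*Proof.* The map $a_i\mapsto\tilde a_i$ is 1-Lipschitz, so it does not increase variance. If $\delta=0$, then $a=0$ and the claim is immediate. Otherwise put $r=\delta/(2\sqrt\omega)$. Then

$$\tilde a-a=\log(1+\omega e^{-r-a})\le\log(1+\omega)+(-r-a)_+\le\log(1+\omega)+\frac{a^2}{4r}.$$

Take means and use $\delta^2/(4r)+\omega r=\delta\sqrt\omega$. ∎

### C.2 Arbitrary inputs

**Proof of Theorem 3 (one rare class supplies a floor).** Since $\pi>\log(1+\pi)$, there is a feasible pair with

$$C(\eta,a)\le\Gamma(\delta)+\pi-\log(1+\pi).$$

Shift $a$ and all biases by the same constant so that $\mathbb Ea=0$. This leaves the cost unchanged. Take $\ell\ge0$ and $\tilde a$ from Lemma 3 with $\omega=\pi$.

Let class $k$ have frequency at most $\pi$. Form $\tilde\eta$ by replacing $s_k$ with the constant $-\ell$. Then $A_{\tilde\eta}\le\tilde a$. Since $s_k(x_i)\le a_i$, Cauchy–Schwarz and Lemma 3 give

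$$\begin{aligned}C(\tilde\eta,\tilde a)&=C(\eta,a)+\mathbb E\tilde a+\mathbb E\big[(s_k(x_i)+\ell)\mathbf 1\{y_i=k\}\big]\\&\le C(\eta,a)+\mathbb E\tilde a+\delta\sqrt\pi+\pi\ell\le\gamma.\end{aligned}$$

By (3), $\mathbb E(\tilde a-A_{\tilde\eta})\le\gamma$. Apply Lemma 2 to $A_{\tilde\eta}$ and $\tilde a$ to obtain $\tau$, and raise the score of class $k$ to $\log(e^{-\ell}+\tau)$.

The resulting parameter $\eta'$ has $A_{\eta'}=\log(e^{A_{\tilde\eta}}+\tau)$. This vector has mean $\mathbb E\tilde a$ and variance at most $\delta^2+\kappa(\gamma)$. No score decreased in the last step, so

$$G+L(\eta')\le C(\tilde\eta,\tilde a)\le\gamma.$$

For the final statement of the theorem, apply this at tolerance $\sqrt{\delta^2-2/e}$ with $\pi=1/K$, and use $\kappa\le2/e$ and the monotonicity of $\Delta$. ∎

### C.3 Inputs in convex position

**Lemma 4 (Exact filling).** *Suppose $\mathcal Z$ has an $(m,\Lambda)$-cover. Let $\ell\ge0$ and $t:\mathcal Z\to[e^{-\ell},2]$. There are affine functions $g_1,\dots,g_m$ such that, on $\mathcal Z$,*

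$$\sum_je^{g_j}=t,\qquad g_j\ge-(\Lambda+1)\big(\ell+\log(4m)\big).$$

*Proof.* For each $j$, choose an extension as in Definition 6 for each vertex of the cube $[0,1]^{F_j}$, and interpolate multilinearly. For $v\in[0,1]^{\mathcal Z}$, this gives affine functions $f_j^v$ that depend continuously on $v$, agree with $v$ on $F_j$, and take values in $[-\Lambda,-1]$ on the rest of $\mathcal Z$.

Put $b=-\ell-\log2$, $\beta=\ell+\log(4m)$ and $g_j^v=b+\beta f_j^v$. Since $-b\le\beta$, these functions satisfy the required lower bound. For $x\in F_j$, the other functions contribute

$$\rho_v(x)=\sum_{j'\ne j}e^{g^v_{j'}(x)}\le me^{b-\beta}\le e^b.$$

As $t\ge2e^b$ and $e^{b+\beta}=2m$, we have $t(x)-\rho_v(x)\in[e^b,e^{b+\beta}]$. Thus

$$v\longmapsto\frac{\log(t-\rho_v)-b}{\beta}$$

maps $[0,1]^{\mathcal Z}$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point, $e^{g_j^v(x)}=t(x)-\rho_v(x)$ for every $j$ and every $x\in F_j$. ∎

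**Proof of Theorem 4 (rare classes fill the envelope).** Let $\mathcal R$ consist of the $m$ least frequent classes. Their total frequency is at most $m/K$, and $m\le K/2$ because $\omega\le1$. As before, choose a feasible pair with $\mathbb Ea=0$ and

$$C(\eta,a)\le\Gamma(\delta)+\omega-\log(1+\omega).$$

Let $A^\circ=\log\sum_{y\notin\mathcal R}e^{s_y}$, so that $A^\circ\le a$. Lemma 1 gives $a'=\max(A^\circ,c)$ with $c\le0$, mean zero and standard deviation at most $\delta$. Its entries depend only on $x_i$. Apply Lemma 3 to $a'$ to obtain $\ell$ and $\tilde a$. The missing mass is

$$t=e^{\tilde a}-e^{A^\circ}=(e^c-e^{A^\circ})_++e^{-\ell}\in[e^{-\ell},2].$$

Replace the scores of the classes in $\mathcal R$ by the functions from Lemma 4, indexed as $g_y$ for $y\in\mathcal R$. The new parameter $\eta'$ has $A_{\eta'}=\tilde a$ exactly, so it is feasible. Moreover,

$$\begin{aligned}G+L(\eta')&=C(\eta,a)+\mathbb E\tilde a+\mathbb E\big[(s_{y_i}(x_i)-g_{y_i}(x_i))\mathbf 1\{y_i\in\mathcal R\}\big]\\&\le C(\eta,a)+\mathbb E\tilde a+\delta\sqrt\omega+\omega\big(\ell+\log(4m)\big)\\&\le\Gamma(\delta)+2\delta\sqrt\omega+\omega\log(4em/\omega).\end{aligned}$$

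Finally, $4em/\omega=4eK/(\Lambda+1)\le2eK$. ∎

**Proof of Proposition 4 (existence of covers).** (a) Use singletons. The Hamming distance $d_H(x,z)$ is affine in $x\in\{0,1\}^d$. For $v\in[0,1]$, the function $v-2d_H(x,z)$ equals $v$ at $z$ and lies in $[-2d,-1]$ elsewhere on the cube.

(b) Definition 6 is invariant under invertible affine maps, so we may give each coordinate mean zero and variance $1/d$. Let $Z$ be the $d\times N$ matrix whose columns are the points $z_i$. Let $\varepsilon_k$ be the least number such that $\big|\|Zv\|^2-\|v\|^2\big|\le\varepsilon_k\|v\|^2$ for all $k$-sparse $v$. We use two published facts.

First, for independent centered subgaussian entries with this scaling, $\varepsilon_k\le\varepsilon$ with probability at least $1-\xi$ whenever

$$d\ge C\varepsilon^{-2}\big(k\log(eN/k)+\log(2/\xi)\big).$$

Here $C$ depends only on the subgaussian constant [7, Theorem 9.2]. For $c$ small enough, we therefore have $3s\le N$ and $\varepsilon_{3s}\le1/5$ with probability at least $1-2e^{-cd}$.

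Second, suppose $\varepsilon_{3s}<1/2$, $|F|\le s$ and $h\in\mathbb R^F$. By [4, Lemmas 1.2 and 2.2], there is $u\in\mathbb R^d$ with $u^\top z_i=h_i$ for $i\in F$ and

$$|u^\top z_i|\le\frac{\varepsilon_{3s}}{1-2\varepsilon_{3s}}\cdot\frac{\|h\|}{\sqrt s}\qquad(i\notin F).$$

Partition the points into $\lceil N/s\rceil$ sets of size at most $s$. Given one such set $F$ and $v:F\to[0,1]$, take $h=v+2$. Then $\|h\|\le3\sqrt s$, so $|u^\top z_i|\le1$ off $F$. The affine function $u^\top x-2$ equals $v$ on $F$ and lies in $[-3,-1]$ at all other points. ∎
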